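# Online Lazy Gradient Descent is Universal for Convex Costs, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith proved that Online Lazy Gradient Descent has $O(\log N)$ expected regret against bounded i.i.d linear costs on a smooth strongly convex domain. We prove that the same algorithm has $O(\log N)$ regret, in expectation and almost surely, against i.i.d convex costs whenever the constraint is binding. The costs and the boundary may be nonsmooth, and the subgradients need only a second moment. We also find the exact worst-case coefficient of $\log N$. Centring the regulariser at the past actions lowers this coefficient to $(L^2-\Delta^2)/(2m\Delta)$ and keeps the $O(\sqrt N)$ adversarial bound. Here $m$ is the curvature, $L^2$ the second moment and $\Delta$ the slope of the mean cost at the optimum. No algorithm has a smaller worst-case coefficient.

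## 1 Introduction

Online convex optimisation is a game played in turns. On turn $n$ we choose an *action* $x_n$ in a *domain* $X\subset\mathbb R^d$. The opponent then picks a convex *cost* $f_n$. We pay $f_n(x_n)$ and are shown a subgradient $g_n\in\partial f_n(x_n)$. Performance is measured by the *regret*
$$R_N=\sum_{n=1}^N f_n(x_n)-\min_{x\in X}\sum_{n=1}^N f_n(x).$$
An algorithm is *universal* if it has $O(\sqrt N)$ regret against every Lipschitz opponent and, without retuning, much smaller regret against i.i.d opponents.

Anderson and Leith [1] showed that Online Lazy Gradient Descent is universal on an $m$-strongly convex domain with $C^2$ boundary. For linear costs $a_n\cdot x$ with $\|a_n\|\le L$ and mean $a\neq0$, they bound the expected regret by $O\big(\frac{L^2}{m\|a\|}\log N\big)$. Tsuchiya and Ito [17] obtained this order for the pseudo-regret of convex costs. To do so they use meta-algorithms that run many learners in parallel, and their upper and lower bounds agree only in order.

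We show that Lazy Gradient Descent alone handles convex costs, and we determine the constants.

---

**Algorithm 1:** Online Lazy Gradient Descent

**Data:** Domain $X$. Parameter $\eta>0$. First action $x_1=0$.

**for** $n=1,2,\ldots$ **do**

1. Play $x_n$ and receive $g_n\in\partial f_n(x_n)$.
2. Set $z_n=0$ (*standard version*) or $z_n=x_n$ (*proximal version*).
3. Set $x_{n+1}=\Pi_X\Big(\frac1{\sqrt n}\sum_{i=1}^n\big[(\sqrt i-\sqrt{i-1})z_i-\eta g_i\big]\Big)$.

---

The standard version is the algorithm of [1], also called dual averaging [14]. The proximal version is FTRL-Proximal [10, 11]. Each makes one projection per turn.

### Terminology and Notation

The norm $\|\cdot\|$ and the projection $\Pi_X$ are Euclidean. We write $\|x\|_A^2=x\cdot Ax$, and $A^+$ for the pseudoinverse. For a random variable, $\operatorname{rms}(Y)=(\mathbb EY^2)^{1/2}$.

The set $X$ is *$m$-strongly convex* if, for all $x,y\in X$ and $\alpha\in[0,1]$, it contains the ball of radius $\frac m2\alpha(1-\alpha)\|x-y\|^2$ about $\alpha y+(1-\alpha)x$. A vector $p$ is an *inward normal* at $x\in X$ if $p\cdot(y-x)\ge0$ for all $y\in X$. We allow $p=0$.

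For i.i.d costs let $F=\mathbb Ef_n$, and let $x^*$ minimise $F$ over $X$. The *pseudo-regret* is $P_N=\mathbb E\sum_{n\le N}(F(x_n)-F(x^*))$. The subgradient $g_n$ may be selected by any measurable rule depending on $f_1,\dots,f_n$.

### Summary of Contributions

**Assumption 1.** The domain $X$ is compact and $m$-strongly convex, has diameter $D>0$, and $0\in X$.

**Assumption 2.** The costs $f_n:\mathbb R^d\to\mathbb R$ are i.i.d and convex, with $\mathbb E|f_n(x)|<\infty$ for all $x$. The variables $\ell_n=\sup\{\|g\|:g\in\partial f_n(x),\,x\in X\}$ satisfy $\mathbb E\ell_n^2\le L^2$. The constraint is binding, meaning that $F(w)<F(x^*)$ for some $w\in\mathbb R^d$.

We call such a point $w$ a *witness* and define
$$r_w=\operatorname{dist}(w,X),\qquad \Delta_w=\frac{F(x^*)-F(w)}{r_w},\qquad \Delta=\sup_w\Delta_w .$$
We call $\Delta$ the *slope*. It equals $\|\nabla F(x^*)\|$ when that gradient exists, so for linear costs it is the norm of the mean.

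By optimality, some $a\in\partial F(x^*)$ is an inward normal at $x^*$. Fix one, and let $x^*_\perp$ be the component of $x^*$ orthogonal to $a$.

The problem is *regular* if $F$ is differentiable at $x^*$ and $\partial X$ is $C^2$ near $x^*$. In that case $W$ denotes the shape operator of $\partial X$ at $x^*$, extended by zero on the normal, and $\Sigma$ denotes the covariance of $\nabla f_1(x^*)$.

Our bounds involve a variance parameter $v$ and a bias parameter $b$. Either row below may be used when it applies.

| | $v$ | $b$, standard | $b$, proximal |
|---|---|---|---|
| Any problem | $(L^2-\Delta^2)/m$ | $\lVert x^*_\perp\rVert/(\eta\sqrt m)$ | $0$ |
| Regular problem | $\operatorname{tr}(W^+\Sigma)$ | $\sqrt{x^*\cdot W^+x^*}/\eta$ | $0$ |

The main result, Theorem 3, states that for every $\eta>0$, in expectation and almost surely,
$$R_N\le(\Gamma+o(1))\log N,\qquad \Gamma=\frac{\big(b+\sqrt{b^2+4v}\big)^2}{8\Delta}.\tag{1}$$
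It also gives an explicit dimension-free bound for every $N$. For linear costs and $\eta=D/L$ this reads $\mathbb ER_N\le\frac{L^2}{m\|a\|}(\frac32\log N+52)$.

Section 5 shows that (1) is sharp in three senses.

- The proximal coefficient $(L^2-\Delta^2)/(2m\Delta)$ is minimax over all algorithms.
- For linear costs on any $C^2$ strongly convex domain, the proximal coefficient $\operatorname{tr}(W^+\Sigma)/(2\|a\|)$ is locally minimax at every nonzero mean and every covariance.
- For the standard version, the first-row value of $\Gamma$ is its exact worst case over convex costs.

The proof in [1] uses that $g_1+\dots+g_n$ is an i.i.d sum. For convex costs the subgradients depend on the actions and could cancel. For nonsmooth costs their conditional means need not converge even when the actions do. Our main idea is to compare the algorithm with a witness *outside* the domain. The adversarial regret bound then forces $\|g_1+\dots+g_n\|$ to grow at rate at least $\Delta$, before anything is known about convergence of the actions.

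## 2 Related Work

One line of work shows that classical algorithms are already universal. Examples are Hedge on the simplex [13], and Lazy Gradient Descent on polytopes [2] and strongly convex domains [1]. These results concern linear costs.

A second line exploits curvature of the domain. Offline this goes back to Levitin and Polyak [8]. Huang et al [6] proved logarithmic regret for Follow-the-Leader when the cumulative cost vector grows linearly, with a lower bound of the same order. See also [7, 12].

The closest work is Tsuchiya and Ito [17]. They prove $O\big(\frac{L^2}{m\Delta}\log N\big)$ pseudo-regret for convex costs with bounded gradients, using meta-algorithms such as Maler. On strongly convex domains we obtain the optimal constant, bound the regret itself almost surely, allow unbounded gradients and use a single learner. Their paper also covers corrupted costs and needs curvature only at $x^*$, and we do not subsume those results. Proposition 2 shows that their weaker geometric hypothesis is insufficient for Lazy Gradient Descent.

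For linear costs on $\ell_p$ balls, Mayo [9, Proposition 12] computes the coefficient of $\log N$ for Follow-the-Leader and for a regularised variant. It is a sum of variance and bias terms, of the form $(v+b^2)/(2\Delta)$. Our Theorem 5 shows that convex costs can couple the two terms and give a larger coefficient. Duchi and Ruan [4] develop local minimax theory for smooth stochastic optimisation and show that dual averaging need not be instance-optimal under curved constraints. Accordingly, we claim local optimality only at linear costs.

Several tools below are borrowed. Lemma 1 is a standard property of strongly convex sets [18]. Lemma 2 is a form of McMahan's Strong FTRL Lemma [10]. Absorbing an error term into the regret follows the self-bounding method of [5, 17]. The proof of Theorem 4 adapts Rissanen's coding argument [15].

## 3 Bounds for Pseudo-Regret

**Theorem 1.** Under Assumptions 1 and 2, both versions of Algorithm 1 satisfy the following.

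(a) If $\eta=D/L$, then for every witness $w$ and every $N\ge1$,
$$P_N\le\frac{L^2}{m\Delta_w}\Big(\frac32\log N+51\big(1+2D/r_w\big)^2\Big).$$

(b) For every $\eta>0$ we have $\limsup P_N/\log N\le\Gamma$, and almost surely
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\big(f_n(x_n)-f_n(x^*)\big)\le\Gamma .$$

Here is the plan. Lemma 2 splits the regret into a stability term and a bias term. The stability cost of a turn is inversely proportional to the length of the accumulated subgradient, which grows linearly by Lemma 3. Lemma 4 sums these costs, and self-bounding absorbs the bias. This proves (a). Lemmas 5–7 sharpen both estimates to prove (b).

**Lemma 1.** If $p$ is an inward normal at $x$, then
$$p\cdot(y-x)\ge\tfrac m2\|p\|\,\|y-x\|^2\quad\text{for all }y\in X.\tag{2}$$
Moreover $mD\le2$.

*Proof.* Suppose $p\ne0$. The point $\alpha y+(1-\alpha)x-\frac m2\alpha(1-\alpha)\|y-x\|^2p/\|p\|$ lies in $X$. Apply the definition of an inward normal to it, divide by $\alpha$ and let $\alpha\to0$. If $\|y-x\|=D$, then $y-x$ is an inward normal at $x$, and (2) gives $mD\le 2$. $\square$

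For a finite expectation of convex functions, every element of $\partial F(x)$ is the mean of an integrable selection from $\partial f_1(x)$ [3]. So there are i.i.d vectors $\zeta_n\in\partial f_n(x^*)$ with mean $a$, and hence $\|a\|\le L$. For any witness,
$$F(w)-F(x^*)\ge a\cdot(w-\Pi_Xw)+a\cdot(\Pi_Xw-x^*)\ge-\|a\|r_w .$$
Thus $\Delta\le\|a\|$. If $F$ is differentiable at $x^*$, the witnesses $x^*-ta$ with $t\downarrow0$ give equality. By Lemma 1, the *height* $h(x)=a\cdot(x-x^*)$ satisfies
$$F(x)-F(x^*)\ge h(x)\ge\tfrac{m\Delta}2\|x-x^*\|^2\qquad(x\in X).\tag{3}$$

Put $\beta_n=\sqrt n/\eta$, $\delta_n=\beta_n-\beta_{n-1}$ and $G_n=g_1+\dots+g_n$. For $n\ge2$, Cauchy–Schwarz gives $(\sqrt n-\sqrt{n-1})^2\le\int_{n-1}^n\frac{dt}{4t}$. Hence
$$\sum_{n\le N}\delta_n^2\le\frac{4+\log N}{4\eta^2}.\tag{4}$$

The action $x_{n+1}$ minimises $\Phi_n(x)=G_n\cdot x+\frac12\sum_{i\le n}\delta_i\|x-z_i\|^2$ over $X$. Therefore $p_n=\nabla\Phi_n(x_{n+1})$ is an inward normal at $x_{n+1}$. Also $\|p_n-G_n\|\le\beta_nD$. Set $\mu_n=\beta_n+m\|p_n\|$. For $u\in X$, Lemma 1 gives
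$$V_n(u):=\Phi_n(u)-\Phi_n(x_{n+1})=p_n\cdot(u-x_{n+1})+\tfrac{\beta_n}2\|u-x_{n+1}\|^2\ge\tfrac{\mu_n}2\|u-x_{n+1}\|^2.\tag{5}$$

**Lemma 2.** Define $s_n=g_n\cdot(x_n-x_{n+1})-V_{n-1}(x_{n+1})$ and
$$S_N=\sum_{n\le N}s_n,\qquad B_N(u)=\frac12\sum_{n\le N}\delta_n\big(\|u-z_n\|^2-\|x_{n+1}-z_n\|^2\big).$$
For any sequence of costs and any $u\in X$,
$$\sum_{n\le N}g_n\cdot(x_n-u)+V_N(u)=S_N+B_N(u).\tag{6}$$
Moreover $s_n\le D\|g_n\|$, and $s_n\le\|g_n\|^2/(2\mu_{n-1})$ for $n\ge2$.

*Proof.* With $\Phi_0=0$, the definitions give
$$\Phi_n(x_{n+1})-\Phi_{n-1}(x_n)=g_n\cdot x_n-s_n+\tfrac{\delta_n}2\|x_{n+1}-z_n\|^2.$$
Sum over $n$ and subtract the result from $\Phi_N(u)$ to get (6). The bounds on $s_n$ follow from (5). $\square$

Since $\mu_n\ge\beta_n$ and $B_N(u)\le\beta_ND^2/2$, we recover the known adversarial bound. Against any opponent with $\|g_n\|\le L$, both versions satisfy
$$R_N\le LD+\Big(\eta L^2+\frac{D^2}{2\eta}\Big)\sqrt N.$$

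Now assume the costs are i.i.d. Let $\bar g_n=\mathbb E[g_n\mid f_1,\dots,f_{n-1}]$ and $\xi_n=g_n-\bar g_n$. Taking conditional expectations in the subgradient inequality shows $\bar g_n\in\partial F(x_n)$. The $\xi_n$ are martingale differences with conditional second moment at most $L^2$.

Define independent variables $t_1=\ell_1D$ and $t_n=\min\{\ell_nD,\ell_n^2/(2\beta_{n-1})\}$. By Lemma 2,
$$\sum_{i\le n}g_i\cdot(x_i-u)+V_n(u)\le T_n:=\frac{\beta_nD^2}2+\sum_{i\le n}t_i\qquad(u\in X).\tag{7}$$
The last sum has mean at most $LD+\eta L^2\sqrt n$, and each of its terms has variance at most $L^2D^2$. Hence
$$\operatorname{rms}(T_n)\le\Big(\frac{D^2}{2\eta}+\eta L^2+2LD\Big)\sqrt n,$$
and $T_n/n\to0$ almost surely by Kolmogorov's strong law.

**Lemma 3.** For each witness $w$ there are nonnegative variables $Y_n$, determined by $f_1,\dots,f_n$, such that
$$\|p_n\|\ge n\Delta_w-Y_n,\qquad \operatorname{rms}(Y_n)\le K\sqrt n,\qquad Y_n/n\to0\text{ almost surely},$$
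where
$$K=L+\frac D\eta+\frac1{r_w}\Big(3LD+\eta L^2+\frac{D^2}{2\eta}\Big).$$

*Proof.* Let $Z_n=\sum_{i\le n}\xi_i\cdot(x_i-w)$. On every turn,
$$\bar g_i\cdot(x_i-w)\ge F(x_i)-F(w)\ge r_w\Delta_w.$$
Take $u=\Pi_Xw$ and use (7):
$$r_w\|G_n\|\ge G_n\cdot(u-w)=\sum_{i\le n}g_i\cdot(x_i-w)-\sum_{i\le n}g_i\cdot(x_i-u)\ge nr_w\Delta_w+Z_n-T_n .$$
So the first claim holds with $Y_n=\beta_nD+(T_n+|Z_n|)/r_w$. The martingale $Z_n$ has increments of variance at most $L^2(D+r_w)^2$. Thus $\operatorname{rms}(Z_n)\le L(D+r_w)\sqrt n$ and $Z_n/n\to0$ almost surely. The other two claims follow. $\square$

**Lemma 4.** Fix a witness, and put $\kappa=m\Delta_w$ and $k=m\eta K$. There is a variable $\Xi\ge0$ with $\mathbb E\,\Xi\le LD+L^2(k+k^2)/\kappa$ such that, for all $N$,
$$S_N\le\Xi+\sum_{n=1}^{N-1}\frac{\ell_{n+1}^2}{2\kappa n}.$$

*Proof.* Let $\Lambda_n=\beta_n+\kappa n$ and $y=\min\{mY_n,\kappa n\}$. Lemma 3 gives $\mu_n\ge\Lambda_n-y\ge\beta_n$. Therefore
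$$\frac1{\mu_n}\le\frac1{\Lambda_n}+\frac y{\Lambda_n^2}+\frac{y^2}{\Lambda_n^2(\Lambda_n-y)}\le\frac1{\kappa n}+\psi_n,\qquad \psi_n:=\frac{mY_n}{\Lambda_n^2}+\frac{m^2Y_n^2}{\Lambda_n^2\beta_n}.$$
The moment bound in Lemma 3 and comparison with an integral give
$$\sum_{n\ge1}\mathbb E\psi_n\le\int_0^\infty\frac{mK+\eta m^2K^2}{\sqrt t\,(1/\eta+\kappa\sqrt t)^2}\,dt=\frac{2(k+k^2)}\kappa .$$
Take $\Xi=\ell_1D+\frac12\sum_n\ell_{n+1}^2\psi_n$. The result follows from Lemma 2, since $\ell_{n+1}$ is independent of $\psi_n$. $\square$

From now on write $B_N=B_N(x^*)$ and
$$Q_N=\sum_{n\le N}\bar g_n\cdot(x_n-x^*),\qquad M_N=\sum_{n\le N}\xi_n\cdot(x_n-x^*).$$
Convexity, (3) and (6) give
$$Q_N\ge\sum_{n\le N}\big(F(x_n)-F(x^*)\big)\ge\sum_{n\le N}h(x_n)\ge\frac{m\Delta}2\sum_{n\le N}\|x_n-x^*\|^2,\tag{8}$$
$$\sum_{n\le N}\big(f_n(x_n)-f_n(x^*)\big)\le Q_N+M_N\le S_N+B_N.\tag{9}$$
The definition of $B_N$ gives
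$$B_N\le\begin{cases}\sum_{n\le N}\delta_n\,x^*\cdot(x^*-x_{n+1})&\text{(standard)},\\[2pt] \frac12\sum_{n\le N}\delta_n\|x_n-x^*\|^2&\text{(proximal)}.\end{cases}\tag{10}$$

*Proof of Theorem 1(a).* Each summand in (10) is at most $D\delta_n\|x-x^*\|$, where $x$ is $x_{n+1}$ or $x_n$. Bound the last summand by $D^2/\eta$, and the others by $D^2\delta_n^2/\kappa+\frac\kappa4\|x-x^*\|^2$. Then (4) and (8) give
$$B_N\le\frac{D^2}\eta+\frac{D^2(4+\log N)}{4\kappa\eta^2}+\frac{Q_N}2 .$$
Take expectations in (9), apply Lemma 4 and set $\eta=D/L$:
$$P_N\le\mathbb EQ_N\le4LD+\frac{L^2}\kappa\Big(\frac32\log N+3+2k+2k^2\Big).$$
Write $r=D/r_w$. Since $mD\le2$ and $\Delta_w\le L$, we have $4LD\le8L^2/\kappa$ and $k\le4+9r$. The constant term is therefore at most $L^2/\kappa$ times $51+162r+162r^2\le51(1+2r)^2$. $\square$

Part (b) needs a local description of the curvature.

**Definition 1.** A positive definite matrix $A$ is *admissible* if $x^*$ has a neighbourhood $U$ such that $p\cdot(y-x)\ge\frac12\|p\|\,\|y-x\|_A^2$ for all $x,y\in X\cap U$ and all inward normals $p$ at $x$.

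**Lemma 5.** The matrix $mI$ is admissible. For a regular problem, so is $A_\rho=(1-\rho)W+\rho^{-1}aa^T/\|a\|^2$ for every $\rho\in(0,1)$. Moreover $A_\rho^{-1}\to W^+$ as $\rho\to0$.

*Proof.* The first claim is Lemma 1. For the second, take coordinates centred at $x^*$ whose last axis points along $a$. Locally $X$ is the epigraph of a $C^2$ function $\phi$ with $\nabla\phi(0)=0$. Its Hessian at $0$ is the tangential block of $W$, which is at least $mI$ by (2).

Interior points have only the zero normal, so let $x=(s,\phi(s))$ and $y=(t,\tau)$ with $\tau\ge\phi(t)$. Put $E=\tau-\phi(s)-\nabla\phi(s)\cdot(t-s)$. Uniformly as $U$ shrinks,
$$p\cdot(y-x)=(1-o(1))\|p\|E,\qquad E\ge\tfrac{1-o(1)}2\|t-s\|_W^2,$$
$$(\tau-\phi(s))^2\le2E^2+2\|\nabla\phi(s)\|^2\|t-s\|^2=o(1)E.$$
Thus $\frac12\|y-x\|^2_{A_\rho}\le(1-\rho+o(1))E$, which proves admissibility. The limit follows from the block form of $A_\rho$. $\square$

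**Lemma 6.** Almost surely $\limsup S_N/\log N\le v/(2\Delta)$. Also $\limsup\mathbb ES_N/\log N\le v/(2\Delta)$.

*Proof.* Apply Lemma 3 to a sequence of witnesses with $\Delta_w\to\Delta$. Almost surely,
$$\liminf\|p_n\|/n=\liminf\|G_n\|/n\ge\Delta.$$
By (5), (7) and $Q_n\ge0$, we have $\frac{\mu_n}2\|x_{n+1}-x^*\|^2\le T_n+|M_n|=o(n)$. Hence $x_n\to x^*$ almost surely.

Let $A$ be admissible and write $\|\cdot\|_*=\|\cdot\|_{A^{-1}}$. Put $q=x_{n+2}-x_{n+1}$, so that $p_n\cdot q\ge0$. For large $n$ both actions lie in $U$, and
$$s_{n+1}\le-\Big(g_{n+1}-\frac{p_n}n\Big)\cdot q-\frac{\|p_n\|}2\|q\|_A^2\le\frac{\omega_n}{2\|p_n\|},\qquad\omega_n:=\Big\|g_{n+1}-\frac{p_n}n\Big\|_*^2 .$$
The usual recursion for the sample variance [19] gives
$$\sum_{n=1}^{N-1}\frac n{n+1}\Big\|g_{n+1}-\frac{G_n}n\Big\|_*^2=\sum_{n=1}^N\|g_n\|_*^2-\frac{\|G_N\|_*^2}N .$$
Let $v_A$ be the upper limit of the right side divided by $N$. Since $\|p_n-G_n\|/n\to0$, we get $\limsup\frac1N\sum_{n<N}\omega_n\le v_A$. Summation by parts gives $\sum_{n<N}\omega_n/n\le(v_A+o(1))\log N$. Hence $\limsup S_N/\log N\le v_A/(2\Delta)$.

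For $A=mI$, the strong law for $\ell_n^2$ and the growth of $\|G_N\|$ give $v_A\le(L^2-\Delta^2)/m$.

Now suppose the problem is regular. For each coordinate vector $e$, the sum of directional derivatives $f_1'(x^*;e)+f_1'(x^*;-e)$ is nonnegative and has mean zero. So $f_n$ is almost surely differentiable at $x^*$, with gradient $\zeta_n$. Define
$$\chi_n(r)=\sup\{\|g-\zeta_n\|:g\in\partial f_n(x),\ x\in X,\ \|x-x^*\|\le r\}.$$
We have $\chi_n(r)\le2\ell_n$. Upper semicontinuity of the subdifferential gives $\chi_n(r)\to0$ as $r\to0$, so $\mathbb E\chi_1(r)^2\to0$. Since $x_n\to x^*$, the strong law for $\chi_n(r)^2$ yields $\frac1N\sum_{n\le N}\|g_n-\zeta_n\|^2\to0$. Hence $v_A=\operatorname{tr}(A^{-1}\Sigma)$. Take $A=A_\rho$ and let $\rho\to0$ along a sequence.

Finally, Lemma 4 bounds $S_N/\log N$, for $N\ge2$, by a uniformly integrable family. This is because weighted averages of the identically distributed integrable variables $\ell_n^2$ are uniformly integrable. The reverse Fatou lemma gives the claim in expectation. $\square$

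**Lemma 7.** For every $\rho>0$ there is a deterministic $C_\rho$ such that, for all $N$,
$$B_N\le(b+\rho)\sqrt{\frac{(Q_N+LD)(4+\log N)}{2\Delta}}+\rho Q_N+C_\rho .$$

*Proof.* Since $0\le h\le LD$ on $X$, (8) gives $\sum_{n\le N+1}h(x_n)\le Q_N+LD$. Since also $\delta_n\to0$, any fixed multiple of $\sum_{n\le N}\delta_nh(x_n)$ or $\sum_{n\le N}\delta_nh(x_{n+1})$ is at most $\rho Q_N+C_\rho$. By (3) and (10), this settles the proximal version.

For the standard version, Lemma 5 provides an admissible $A$ with $\|x_\perp^*\|_{A^{-1}}\le\eta(b+\rho)$. Write
$$x^*\cdot(x^*-x)=x_\perp^*\cdot(x^*-x)-\frac{x^*\cdot a}{\|a\|^2}h(x).$$
On $X\cap U$ we have $\|x-x^*\|_A^2\le2h(x)/\Delta$. On $X\setminus U$ the height is bounded away from zero. So there is a constant $C$ such that
$$x^*\cdot(x^*-x)\le\eta(b+\rho)\sqrt{2h(x)/\Delta}+Ch(x)\qquad(x\in X).$$
Substitute this into (10), then apply Cauchy–Schwarz and (4). $\square$

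*Proof of Theorem 1(b).* Take expectations in (9), and apply Lemmas 6 and 7 with Jensen's inequality. It follows that $q=\limsup\mathbb EQ_N/\log N$ is finite. Letting $\rho\to0$ gives
$$q\le\frac v{2\Delta}+b\sqrt{\frac q{2\Delta}} .$$
Thus $t=\sqrt{2\Delta q}$ satisfies $t^2\le v+bt$, which means $q\le\Gamma$. By (8), $P_N\le\mathbb EQ_N$, and the first claim follows.

A square-integrable martingale converges where its predictable variation stays bounded, and is $o(\langle M\rangle_N)$ elsewhere, almost surely [20, §§12.13–12.14]. By (8), $\langle M\rangle_N\le2L^2Q_N/(m\Delta)$. So almost surely $|M_N|\le\rho Q_N+O(1)$ for every $\rho>0$. The preceding calculation now applies along each path. It bounds the upper limits of $Q_N/\log N$ and $(Q_N+M_N)/\log N$ by $\Gamma$. The second claim follows from (9). $\square$

## 4 From Pseudo-Regret to Regret

It remains to replace $x^*$ by the best action in hindsight. Let
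$$H_N=\sum_{n\le N}f_n(x^*)-\min_{x\in X}\sum_{n\le N}f_n(x).$$
For every algorithm, $\mathbb ER_N-P_N=\mathbb EH_N$. The next result extends [1, Theorem 2] to convex costs. For linear costs its proof replaces the constant $31$ there by $1/2$.

**Theorem 2.** Under Assumptions 1 and 2,
$$0\le\mathbb EH_N\le\frac{L^2-\Delta^2}{2m\Delta},$$
and $H_N=O(\log\log N)$ almost surely.

*Proof.* Let $Z=\sum_{n\le N}(\zeta_n-a)$. For $x\in X$, convexity and (3) give
$$\sum_{n\le N}\big(f_n(x)-f_n(x^*)\big)\ge Z\cdot(x-x^*)+\frac{Nm\Delta}2\|x-x^*\|^2\ge-\frac{\|Z\|^2}{2Nm\Delta}.$$
So $0\le H_N\le\|Z\|^2/(2Nm\Delta)$. For the first claim use $\mathbb E\|Z\|^2\le N(L^2-\Delta^2)$. For the second apply the law of the iterated logarithm to each coordinate of $Z$. $\square$

Adding the bounds of Theorems 1 and 2 proves the main result.

**Theorem 3.** Under Assumptions 1 and 2, for every $\eta>0$, both versions of Algorithm 1 satisfy
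$$\limsup_{N\to\infty}\frac{\mathbb ER_N}{\log N}\le\Gamma,\qquad\limsup_{N\to\infty}\frac{R_N}{\log N}\le\Gamma\quad\text{almost surely},$$
with $\Gamma$ as in (1). If $\eta=D/L$, then for every witness $w$ and every $N\ge1$,
$$\mathbb ER_N\le\frac{L^2}{m\Delta_w}\Big(\frac32\log N+52\big(1+2D/r_w\big)^2\Big).$$

## 5 Lower Bounds and Examples

Since $P_N\le\mathbb ER_N$, it suffices to bound the pseudo-regret from below.

**Arbitrary Algorithms.** Here the algorithm may randomise and may observe each cost in full.

**Theorem 4.** Let $X$ satisfy Assumption 1 and have $C^2$ boundary. Fix $a\ne0$, a positive semidefinite $\Sigma$ and $\rho\in(0,1)$. Let $W$ be the shape operator at the minimiser of $a\cdot x$. For every algorithm there are bounded i.i.d linear costs, with mean and covariance within $\rho$ of $a$ and $\Sigma$, such that
$$\limsup_{N\to\infty}\frac{P_N}{\log N}\ge c:=(1-\rho)\frac{\operatorname{tr}(W^+\Sigma)}{2\|a\|}.$$

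*Proof.* Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma^{1/2}W^+\Sigma^{1/2}/\|a\|$, with eigenvalues $\lambda_j$. Put $u_j=\Sigma^{1/2}e_j$ and $J=\{j:\lambda_j>0\}$. We may assume $J\neq\emptyset$. For $\theta$ in the cube $\mathcal C=[-\tau,\tau]^J$, use the cost vectors
$$a_n=a+\sum_j\varepsilon_{n,j}u_j .$$
The signs $\varepsilon_{n,j}=\pm1$ are independent, with mean $\theta_j$ for $j\in J$ and mean zero otherwise. For small $\tau$, the mean $a_\theta$ and the covariance are as required.

*Actions give estimators.* The pseudo-regret of one action is
$$r(\theta,x)=a_\theta\cdot x+\max_{y\in X}(-a_\theta\cdot y)\ge0.$$
The support function of a $C^2$ body with positive curvature is $C^2$ away from zero, and its Hessian at $-a$ is $W^+/\|a\|$ [16, §2.5]. So we may choose $\tau^2<\rho/2$ small enough that $\nabla_\theta^2r\succeq(1-\rho/2)\operatorname{diag}(\lambda_j)$ on $\mathcal C$. Let $\hat\theta_n$ minimise $r(\cdot,x_n)$ over $\mathcal C$. Strong convexity in $\theta$ gives
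$$r(\theta,x_n)\ge\frac{1-\rho/2}2\sum_{j\in J}\lambda_j(\theta_j-\hat\theta_{n,j})^2.\tag{11}$$

*Estimators give codes.* Suppose the conclusion fails for every $\theta\in\mathcal C$. Then there are $N_0$ and a set $E\subset\mathcal C$ of positive volume on which $P_N\le c\log N$ for all $N\ge N_0$. Draw $\theta$ uniformly from $E$.

Fix $j\in J$. Let $\mathcal Y$ consist of the other coordinates of $\theta$, the other sign sequences and the algorithm's randomness. Given $\mathcal Y$, predicting each $\varepsilon_{n,j}$ to have mean $\hat\theta_{n,j}$ defines a probability law for $\varepsilon=(\varepsilon_{1,j},\dots,\varepsilon_{N,j})$. The expected Kullback–Leibler divergence of the true law from this one is at least the mutual information $I(\theta_j;\varepsilon\mid\mathcal Y)$.

The divergence between two signs with means $s,t\in[-\tau,\tau]$ is at most $(s-t)^2/(2(1-\tau^2))$. The chain rule therefore gives
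$$\sum_{n\le N}\frac{\mathbb E(\theta_j-\hat\theta_{n,j})^2}{2(1-\tau^2)}\ge I(\theta_j;\varepsilon\mid\mathcal Y)=\operatorname{ent}(\theta_j\mid\mathcal Y)-\operatorname{ent}(\theta_j\mid\varepsilon,\mathcal Y),$$
where $\operatorname{ent}$ is differential entropy.

The first entropy equals that of $\theta_j$ given the other coordinates, so it is at least $\log\operatorname{vol}(E)-(|J|-1)\log(2\tau)$. The second is at most $\frac12\log(2\pi e/N)$, because the sample mean estimates $\theta_j$ with mean square error at most $1/N$. Substituting into (11), the average of $P_N$ over $E$ is at least
$$\tfrac12(1-\rho/2)(1-\tau^2)\sum_j\lambda_j\log N-O(1).$$
This coefficient exceeds $c$, a contradiction. $\square$

For example, take a ball of radius $1/m$ in dimension $d\ge2$. In standard coordinates let $a=\Delta e_2$ and $\Sigma=(L^2-\Delta^2)e_1e_1^T$. The cost vectors in the proof then have norm $L$ and slope at least $\Delta$. Theorems 3 and 4 give
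$$\inf_{\text{algorithms}}\ \sup_{\text{opponents}}\ \limsup_{N\to\infty}\frac{\mathbb ER_N}{\log N}=\frac{L^2-\Delta^2}{2m\Delta},$$
where the supremum is over opponents satisfying Assumption 2 with slope at least $\Delta$. The proximal version attains this value without knowing $L$ or $\Delta$.

**The Standard Version.** When $b,v>0$, the coefficient $\Gamma$ exceeds $(v+b^2)/(2\Delta)$. The excess is real. A cost that confines the actions to a narrow wedge turns sideways noise into drift in the direction of the bias.

**Theorem 5.** Fix $m,\eta,\rho>0$, $0<\Delta\le L$ and $0\le\gamma\le1/m$. Let $X\subset\mathbb R^3$ be the ball with radius $1/m$ and centre $-\gamma e_1$. There are i.i.d convex costs with $\ell_n\le L$, slope $\Delta$ and $\|x_\perp^*\|=\gamma$ for which the standard version has
$$\liminf_{N\to\infty}P_N/\log N\ge\Gamma-\rho,$$
where $\Gamma$ is computed from the first row of the table.

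*Proof.* Put $\sigma^2=L^2-\Delta^2$, $b_0=\gamma/\eta$, $x^*=-\gamma e_1-e_3/m$ and $y=x-x^*$. First suppose $\sigma>0$. Choose $\lambda\in(0,\sigma/2)$ and $\theta\in(0,1)$, and let $s=\sigma-2\lambda$. With independent uniform signs $\varepsilon_n$, define
$$f_n(x)=\Delta y_3+s\varepsilon_ny_2+\lambda(|y_2|-\theta y_1)_+ .$$
Use the zero subgradient of the last term wherever that term vanishes. Then $\ell_n\le L$, the minimiser is $x^*$, and we may take $a=\Delta e_3$. The witness $x^*-e_3$ shows that the slope is $\Delta$.

*The recursion.* Write $-G_n+\gamma\beta_ne_1=(\alpha_n,\nu_n,-n\Delta)$. For $n\ge1$, the vector from the centre of the ball to $x_{n+1}$ is a positive multiple of this vector. Let $O_n=(|\nu_n|-\theta\alpha_n)_+$ and $I_n=\mathbf 1\{O_n>0\}$. Starting from $\alpha_0=\nu_0=0$,
$$\alpha_{n+1}=\alpha_n+\lambda\theta I_n+\gamma\delta_{n+1},\qquad\nu_{n+1}=\nu_n'-s\varepsilon_{n+1},\qquad\nu_n':=\nu_n-\lambda I_n\operatorname{sign}\nu_n .$$
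In particular $\alpha_n$ is nondecreasing. With $J_n=\alpha_n^2+\nu_n^2$, expanding gives
$$(\alpha_n+\lambda\theta I_n)^2+\nu_{n+1}^2=J_n+s^2-2\lambda O_n+\lambda^2(1+\theta^2)I_n-2s\varepsilon_{n+1}\nu_n'.\tag{12}$$
Hence $\sqrt{\mathbb EJ_{n+1}}\le\sqrt{\mathbb EJ_n+\sigma^2}+\gamma\delta_{n+1}$. By induction, $\sqrt{\mathbb EJ_n}\le C\sqrt n$ with $C=\sigma+b_0$.

*The actions stay near the wedge.* If $O_n>s+\lambda$, then $O_{n+1}\le O_n-\lambda\pm s$ with a uniform sign. Otherwise $O_{n+1}\le2(s+\lambda)$. For $\tau=\lambda/s^2$ this gives
$$\mathbb Ee^{\tau O_{n+1}}\le e^{-\lambda^2/(2s^2)}\,\mathbb Ee^{\tau O_n}+e^{2\tau(s+\lambda)}.$$
So $\sup_n\mathbb EO_n^2<\infty$. It follows that $\operatorname{rms}(\nu_n)$ and $\operatorname{rms}(\nu_n')$ are at most $C\theta\sqrt n+O(1)$. Also $\lambda\theta\sum_{i<n}I_i\le\alpha_n$, so Cauchy–Schwarz gives $\mathbb E\sum_{i<n}O_i=\mathbb E\sum_{i<n}O_iI_i=O(n^{3/4})$.

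The quantity $J_{n+1}$ exceeds the left side of (12) by at least $2\gamma\delta_{n+1}\alpha_n$. Summing gives
$$\alpha_n^2\ge s^2n+2\gamma\sum_{i<n}\delta_{i+1}\alpha_i-E_n,\qquad E_n:=\nu_n^2+2\lambda\sum_{i<n}O_i+2s\Big|\sum_{i<n}\varepsilon_{i+1}\nu_i'\Big| .$$
The estimates above show $\mathbb EE_n\le3C^2\theta n+o(n)$.

*The drift.* Let $t>b_0$ solve $t^2=s^2+b_0t$. Since $2\gamma\sum_{i<n}\delta_{i+1}\sqrt i=b_0n+o(n)$, we obtain
$$t\sqrt n\,(t\sqrt n-\alpha_n)_+\le(t^2n-\alpha_n^2)_+\le2\gamma\sum_{i<n}\delta_{i+1}(t\sqrt i-\alpha_i)_++E_n+o(n).$$
Thus $u=\limsup\mathbb E(t-\alpha_n/\sqrt n)_+$ satisfies $tu\le b_0u+3C^2\theta$. In particular $u\to0$ as $\theta\to0$.

For all large $n$ the action $x_{n+1}$ lies on the sphere, and
$$F(x_{n+1})-F(x^*)\ge\frac\Delta m\Big(1-\big(1+J_n/(n\Delta)^2\big)^{-1/2}\Big)\ge(1-o(1))\frac{\min\{\alpha_n,t\sqrt n\}^2}{2m\Delta n^2},$$
where the $o(1)$ is deterministic. By Jensen's inequality, $\liminf P_N/\log N\ge(t-u)^2/(2m\Delta)$. This tends to $\Gamma$ as $\theta\to0$ and then $\lambda\to0$.

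If $\sigma=0$, take $f_n=\Delta y_3$. Then $\alpha_n=b_0\sqrt n$, and the last display applies with $t=b_0$. $\square$

The case $\sigma=0$, $\gamma>0$ has constant linear costs and logarithmic regret. So the explicit coefficient in [1, Theorems 1 and 3], which vanishes with the noise, needs an additional bias term. The order bound $O\big(\frac{L^2}{m\|a\|}\log N\big)$ stated there is unaffected.

**How Much Curvature is Needed.** Curvature throughout a neighbourhood of $x^*$ is enough, but curvature at $x^*$ alone is not.

**Proposition 1.** Let $X$ be compact and convex with $0\in X$, and let Assumption 2 hold. Suppose (2) holds at every $x\in X$ in an open neighbourhood $U_0$ of $x^*$. Then the two asymptotic bounds of Theorem 3 remain true.

*Proof.* Let $p$ be a unit inward normal at $x\in X\setminus U_0$. If $p\cdot(x^*-x)=0$, then $p$ is also an inward normal at $x^*$ and violates (2) there. By compactness, $p\cdot(x^*-x)\ge c>0$ for all such pairs. Hence $x_{n+1}\notin U_0$ implies
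$$c(n\Delta_w-Y_n)\le V_n(x^*)\le T_n+|M_n|.$$
Here we used (7) and Lemma 3, which need no curvature. This event almost surely occurs only finitely often, and by Chebyshev's inequality it has probability $O(1/n)$.

On this event use $s_{n+1}\le\ell_{n+1}^2/(2\beta_n)$. That adds only $\sum_nO(n^{-3/2})$ to $\mathbb E\,\Xi$ in Lemma 4. Every remaining use of (2) in the proofs of Theorems 1(b) and 2 is at a point of $U_0$. $\square$

Inequality (2) at $x^*$ alone, with $p=a$, is the sphere-enclosure condition of [17].

**Proposition 2.** There is a compact convex domain containing $0$, with costs satisfying Assumption 2, such that (2) holds at $x^*$ and the standard version has $P_N=\Omega(\sqrt N)$ for every $\eta>0$.

*Proof.* Use coordinates $y=x+(1,0,\frac12)$. Let
$$X=\big\{\tfrac12\max(y_1^2,y_2^2)\le y_3\le\tfrac12\big\},\qquad f_n=y_3+|y_2|+\varepsilon_ny_2,$$
with independent uniform signs $\varepsilon_n$ and the convention $\operatorname{sign}0=0$. The minimiser is $y=0$, where the only inward normal direction is $e_3$. Since $\|y\|^2\le5y_3$ on $X$, (2) holds there with $m=2/5$.

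We have $G_n=(0,G',n)$, where $|G'|\ge1$ with probability at least $1/2$. On the square section $y_3=r^2/2$, the minimiser of $\Phi_n$ has $y_1=r$ and $|y_2|=\min\{r,|G'|/\beta_n\}$. The minimum value is $\frac n2r^2+\frac{\beta_n}2(1-r)^2$ plus a nonincreasing function of $r\in[0,1]$. So $x_{n+1}$ has $r\ge\beta_n/(n+\beta_n)$. Its expected excess cost is at least $\mathbb E|y_2|=\Omega(n^{-1/2})$. Summing over $n$ proves the claim. $\square$

## 6 Conclusion

On a strongly convex domain, a binding constraint is enough for Online Lazy Gradient Descent to have logarithmic regret against i.i.d convex costs. Smoothness and bounded gradients are not needed. The worst-case coefficient of the standard algorithm is exactly $\Gamma$. The proximal version attains the minimax coefficient $(L^2-\Delta^2)/(2m\Delta)$, so an $O(\sqrt N)$ adversarial guarantee costs nothing in the leading stochastic term.
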